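# On the Worst-Case Complexity of Stochastic Splitting Methods for Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic splitting methods minimize the average of $N$ smooth functions plus a nonconvex term $g(Ax)$, using component gradients and the proximal map of $g$. In this paper, we ask how fast any such method can be when $A$ has full row rank and condition number $\kappa$. Suppose that the objective satisfies a global Kurdyka-Łojasiewicz (KL) inequality with exponent $\theta\in[0,1)$ and constant $\mu$. Let $\mathcal I=L\mu^{-2}\int_\varepsilon^\Delta s^{-2\theta}ds$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\varepsilon\le\Delta/2$ the target gap.

We construct semi-algebraic problems on which every randomized algorithm needs $\Omega(\kappa^2\mathcal I)$ proximal calls, and others on which it needs $\Omega(\sqrt N\,\mathcal I)$ gradient calls. Both bounds require high dimension and a constant $\mu$ that is not too large. The first also requires many singular values of $A$ to be comparable with the largest, but one small singular value is enough. A variant of SARAH-ADMM attains both bounds in the same run.

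Without the KL inequality, the same matrices give the tight proximal complexity $\Theta(\kappa^2L\Delta/\eta^2)$ for a small stationarity tolerance $\eta$. For convex $g$, the dependence on $\kappa$ is known to be linear up to logarithms.

**Keywords:** Nonsmooth nonconvex optimization; Oracle lower bound; Alternating direction method of multipliers; Kurdyka-Łojasiewicz inequality; Variance reduction

## 1 Introduction

Many models in machine learning and imaging combine a loss averaged over a large sample with a nonconvex penalty or constraint on a linear transform of the unknown. They lead to the problem

$$\min_x\ \psi(x):=f(x)+g(Ax),\qquad f=\frac1N\sum_{i=1}^Nf_i,\tag{1}$$

where each $f_i:\mathbb R^m\to\mathbb R$ is smooth, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is possibly nonsmooth and nonconvex, and $A\in\mathbb R^{n\times m}$. Splitting methods use the proximal map of $g$ and avoid that of $g\circ A$.

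When $A$ is the identity, proximal methods converge finitely, linearly or sublinearly according to the KL exponent [1, 5]. When $A$ has full row rank, there is a similar theory for the alternating direction method of multipliers (ADMM) [6, 12]. Hu, Han, Guo and Zhao [9] combine both kinds of method with the SARAH estimator [17], and state the same three types of rate for the resulting SARAH-PGD and SARAH-ADMM. Their constants are not explicit. It is natural to ask whether another algorithm could have better rates, and how $N$ and the conditioning of $A$ must enter.

Lower bounds are available in more special settings. For $g=0$, Carmon et al. [7] determine the complexity of finding stationary points, and the exponent $\theta=1/2$ is treated in [2, 21]. Peng, Tang and Jia [18] obtain tight finite-sum bounds for both tasks, valid for all randomized algorithms and individually smooth components. For convex $g$ and a general matrix, Liu, Lin and Xu [14, 15] show that a stationarity tolerance $\eta$ costs $\kappa L\Delta/\eta^2$ calls, up to logarithms, within a class of linear-span methods. As they observe, ADMM bounds such as [8] are quadratic in $\kappa$. To our knowledge, it was not known whether this extra factor can be removed when $g$ is nonconvex.

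Our contributions are the following. First, we prove that it cannot. Under a global KL inequality with any exponent, every randomized algorithm needs $\Omega(\kappa^2\mathcal I)$ proximal calls, even if it knows $A$ and $f$ completely (Theorem 3.1). This holds for every matrix with sufficiently many singular values comparable with $\|A\|$, under the upper bound (5) on the KL constant.

Second, under the upper bound (9) and in high dimension, $\Omega(\sqrt N\,\mathcal I)$ gradient calls are needed even if $g$ is known (Theorem 3.2). The proof adapts an idea of [18], and the nonconvexity of $g$ lets us reach every exponent.

Finally, SARAH-ADMM attains both bounds if its multiplier and gradient estimate are frozen for about $\kappa^2$ primal steps and feasibility is then restored (Theorem 4.1). Its gradient count does not depend on $\kappa$. Thus the classical KL rates are optimal in the dimension-free worst case, and we identify their time scale. These are worst-case statements: they do not exclude faster asymptotic convergence on one fixed problem.

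Sect. 2 fixes the model. Sect. 3 contains the hard instances and the lower bounds. Sect. 4 presents the algorithm, its analysis and the resulting tight rates, and Sect. 5 concludes. One probabilistic lemma is proved in the appendix.

## 2 Notations and Preliminaries

**Notation 1.** The transpose of $A$ is $A^*$, and its singular values are $s_1\ge\dots\ge s_n$. We put $\sigma=s_n^2$, $\kappa=s_1/s_n$ and $A^\dagger=A^*(AA^*)^{-1}$, so that $\|A^\dagger\|=\sigma^{-1/2}$. The Fréchet and limiting subdifferentials [19] are $\hat\partial$ and $\partial$. We write $\psi^*=\inf\psi$, $X^*=\arg\min\psi$ and $\operatorname{prox}_{\gamma g}(z)=\arg\min_y\{g(y)+\|y-z\|^2/(2\gamma)\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

**Assumption 1.** (i) Each $\nabla f_i$ is $L$-Lipschitz. (ii) The function $g$ is proper and lower semicontinuous. (iii) The matrix $A$ has full row rank. (iv) A point $x_0$ with $\psi(x_0)-\psi^*\le\Delta<\infty$ is given.

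Parts (i)–(iii) are the standing assumptions of [9]. They imply

$$\nabla f(x)+A^*\partial g(Ax)\subset\partial\psi(x).\tag{2}$$

This is immediate for Fréchet subgradients. It passes to the limit because $y\to Ax$ lifts to $x+A^\dagger(y-Ax)\to x$.

**Assumption 2** (global KL inequality). With $\omega(s)=\mu s^\theta$, $\mu>0$ and $\theta\in[0,1)$,

$$\operatorname{dist}(0,\partial\psi(x))\ge\omega(\psi(x)-\psi^*)\qquad\text{whenever }\psi^*<\psi(x)<\infty.$$

For a target $\varepsilon\in(0,\Delta/2]$, we set

$$\mathcal I=L\int_\varepsilon^\Delta\frac{ds}{\omega(s)^2},\qquad\Lambda=1+\ln\frac\Delta\varepsilon.\tag{3}$$

**Definition 1.** A *gradient call* at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *proximal call* at $(\gamma,z)$, with any $\gamma>0$, returns the set $\operatorname{prox}_{\gamma g}(z)$ and the values of $g$ on it. An *algorithm* knows $A$, $x_0$ and all the constants above. Its calls and its output are arbitrary measurable functions of a random seed and of the earlier answers.

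The next lemma collects two standard facts; see also [4].

**Lemma 2.1.** *Let Assumption 1 hold.*

*(i) Suppose that, for every $x$ with $\psi^*<\psi(x)<\infty$ and all small $\delta>0$, there is $x'$ with $\psi(x')\le\psi(x)-\delta$ and $\|x'-x\|\le\delta/\omega(\psi(x)-\psi^*)$. Then Assumption 2 holds.*

*(ii) Under Assumption 2, $\operatorname{dist}(x,X^*)\le(\psi(x)-\psi^*)^{1-\theta}/((1-\theta)\mu)$.*

**Proof.** (i) If $\xi\in\hat\partial\psi(x)$, then $-\delta\ge-\|\xi\|\|x'-x\|-o(\delta)$. Hence $\|\xi\|\ge\omega(\psi(x)-\psi^*)$, and this passes to limiting subgradients.

(ii) Let $F(x)$ be the right-hand side, assumed finite, and let $0<\alpha<1$. The function $F+\alpha\|\cdot-x\|$ has a minimizer $z$, and the sum rule gives $\operatorname{dist}(0,\partial F(z))\le\alpha$. If $F(z)>0$, then $\partial F(z)=\partial\psi(z)/\omega(\psi(z)-\psi^*)$, which contradicts Assumption 2. So $z\in X^*$ and $\alpha\|z-x\|\le F(x)$. Let $\alpha\to1$. □

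Both hard instances are built on the following sequence of levels.

**Lemma 2.2.** *Let $\tau>0$ and $0<\varepsilon'<\Delta$ satisfy $32\tau\omega(s)^2\le s$ on $[\varepsilon',\Delta]$. Define*

$$h_0=\Delta,\qquad h_j=h_{j-1}-\tau\,\omega(\max\{h_{j-1},\varepsilon'\})^2.\tag{4}$$

*If $j\ge1$ and $2\tau j\le\int_{\varepsilon'}^\Delta\omega^{-2}$, then $h_j>\varepsilon'$ and $h_j\ge\frac{31}{32}h_{j-1}$.*

**Proof.** If $h_{j-1}>\varepsilon'$, then $h_j\ge\frac{31}{32}h_{j-1}$, and so $\int_{h_j}^{h_{j-1}}\omega^{-2}\le(32/31)^2\tau<2\tau$. By induction, $\int_{h_j}^\Delta\omega^{-2}<2\tau j\le\int_{\varepsilon'}^\Delta\omega^{-2}$. Hence $h_j>\varepsilon'$. □

## 3 Hard Instances and Lower Bound Analysis

### 3.1 Proximal Calls

We hide a chain of orthonormal directions, as in [7, 16, 20]. The difficulty is that a proximal call solves a *global* nonconvex problem, with arbitrary center and step, and may therefore jump to the end of the chain. We prevent this by placing the chain between two mirror images of a constraint set, separated along the last singular direction of $A$.

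Fix an integer $d<n$ and a number $\bar\kappa>0$ with $s_d\ge\bar\kappa s_n$, and suppose that

$$2048\,\omega(s)^2\le\bar\kappa^2Ls\qquad\text{for }s\in[\varepsilon,\Delta].\tag{5}$$

For $\theta=1/2$, this reads $\mu^2\le\bar\kappa^2L/2048$. Put $\bar s=\bar\kappa s_n$, $\bar L=L/\sigma$ and $\tau=64/(\bar\kappa^2L)$, and let $T$ be an integer with $1\le T\le\bar\kappa^2\mathcal I/128$. Lemma 2.2 with $\varepsilon'=\varepsilon$ gives levels $h_0>\dots>h_T>\varepsilon$. Define slopes, lengths and a radius by

$$\pi_j=\frac{2\omega(h_{j-1})}{\bar s},\quad\ell_j=\frac{16\pi_j}{\bar L}\quad(1\le j\le T),\qquad\pi_{T+1}=\frac{16\omega(h_T)}{\bar s},\quad\ell_{T+1}=\frac{h_T}{\pi_{T+1}},\qquad W=\frac\Delta{2\pi_1}.$$

Then $\pi_j\ell_j=h_{j-1}-h_j$ for $j\le T$. Moreover, $\ell_1\ge\dots\ge\ell_T$, $\pi_{j+1}\le8\pi_j$, and

$$W^2\ge\frac{128\Delta}{\bar L},\qquad\sum_{j\le T}\ell_j^2\le\frac{16\Delta}{\bar L}\le\frac{W^2}8,\qquad3\ell_T\le\ell_{T+1}\le\frac W4.\tag{6}$$

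The first inequality is $\pi_1\ell_1\le\Delta/32$, and the second follows from $\ell_j^2=16\pi_j\ell_j/\bar L$. For the third, use $\ell_T\le h_T/(31\pi_T)$, $\pi_{T+1}\le8\pi_T$ and the monotonicity of $s/\omega(s)$.

Let $u_1,\dots,u_{T+1}\in\mathbb R^d$ be orthonormal, and set $w_0=0$ and $w_j=w_{j-1}+\ell_ju_j$. The polygonal path through $w_0,\dots,w_{T+1}$ lies in the ball of radius $W/2$, by (6). For $\|w\|\le W$, define

$$H(w)=\begin{cases}h_{j-1}-\pi_j\rho,&w=w_{j-1}+\rho u_j,\ \ 0\le\rho\le\ell_j,\\ \Delta+2\pi_1\|w\|,&w\text{ not on the path.}\end{cases}$$

This function is lower semicontinuous, takes values in $[0,2\Delta]$ and vanishes only at $w_{T+1}$.

Choose orthonormal singular vectors with $Ab_i=s_iq_i$ and $A^*q_i=s_ib_i$. For $y\in\mathbb R^n$, write $w(y)=(\langle q_i,y\rangle)_{i\le d}$ and $t(y)=\langle q_n,y\rangle$. Fix any $B\ge8\omega(\Delta)^2/L$, and let $g$ be the indicator function of

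$$C=\Big\{y\in\operatorname{span}\{q_1,\dots,q_d,q_n\}:\ \|w(y)\|\le W,\ \ H(w(y))\le\tfrac{\bar L}2t(y)^2-B\le2\Delta\Big\}.$$

This set is compact and semi-algebraic. Finally, take

$$f_1(x)=\dots=f_N(x)=\tfrac L2\langle b_n,x\rangle^2=\tfrac{\bar L}2t(Ax)^2,\qquad x_0=\sqrt{2(B+\Delta)/L}\;b_n.$$

Only $g$ depends on the directions $u_j$.

**Lemma 3.1.** *This instance satisfies Assumptions 1 and 2 with $\psi^*=B$. Every minimizer $x$ has $w(Ax)=w_{T+1}$.*

**Proof.** If $Ax\in C$, then $e:=\psi(x)-B\ge H(w)\ge0$, where $w=w(Ax)$. This gives all the claims except Assumption 2, for which we use Lemma 2.1(i). Let $e>0$ and let $\delta$ be small.

Moving $x$ along $b_n$ so that $f$ decreases by $\delta$ requires a displacement of at most

$$\frac\delta{\sqrt{2LB}}\le\frac\delta{4\omega(\Delta)}\le\frac\delta{2\omega(e)}.$$

If $H(w)<e$, this move is feasible.

If $H(w)=e$, we also move $w$ so that $H$ decreases by at least $\delta$. On the path we move forward, with slope $\pi_j\ge2\omega(e)/\bar s$. Off the path we move towards the origin, with slope $2\pi_1\ge2\omega(e)/\bar s$. Since $s_d\ge\bar s$, the additional displacement of $x$ is at most $\delta/(2\omega(e))$. It lies in $\operatorname{span}\{b_1,\dots,b_d\}$, so it does not change $f$. □

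For $1\le k\le T$, let $C_k$ be defined like $C$, with the path stopped at $w_k$. Then $C_k\subset C$, and $C_k$ depends only on $u_1,\dots,u_k$. The next lemma is the key step.

**Lemma 3.2.** *Let $z\in\mathbb R^n$, $a=w(z)$ and $1\le k\le T$. Suppose that*

$$\|a\|\ge W\qquad\text{or}\qquad|\langle a,u_j\rangle|\le\ell_T/8\ \text{ for all }j\ge k.\tag{7}$$

*Then, for every $\gamma>0$, the set $\operatorname{prox}_{\gamma g}(z)$ is the projection of $z$ onto $C_k$.*

**Proof.** The proximal map of $g$ is the projection onto $C$. Put $t_h=\sqrt{2(B+h)/\bar L}$. Above a given $w$, the admissible values of $t$ are those with $t_{H(w)}\le|t|\le t_{2\Delta}$. After minimizing over $t$ and dropping constants, the projection minimizes

$$F(w)=\|w-a\|^2+V(H(w)),\qquad V(h)=(t_h-|t(z)|)_+^2,$$

over $\|w\|\le W$. Whatever $z$ is,

$$0\le V'(h)=\frac{2(t_h-|t(z)|)_+}{\bar L\,t_h}\le\frac2{\bar L}.\tag{8}$$

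Since $C_k\subset C$, it suffices to show that no point $w$ of the path beyond $w_k$ minimizes $F$.

If $\|a\|\ge W$, then (6) and (8) give

$$F(w)-F\Big(\frac{Wa}{\|a\|}\Big)\ge\Big(\|a\|-\frac W2\Big)^2-(\|a\|-W)^2-\frac{4\Delta}{\bar L}\ge\frac{W^2}4-\frac{4\Delta}{\bar L}>0.$$

Otherwise, write $w=w_{j-1}+\ell_ju_j+\rho u_{j+1}$ with $k\le j\le T$ and $\rho>0$. The three summands are orthogonal. By (7) and (8),

$$\begin{aligned}F(w)-F(w_{j-1})&\ge\ell_j^2+\rho^2-\frac{\ell_j}4(\ell_j+\rho)-\frac2{\bar L}(\pi_j\ell_j+\pi_{j+1}\rho)\\&\ge\frac58\ell_j^2+\rho^2-\frac54\ell_j\rho\ \ge\ \frac{15}{64}\ell_j^2>0,\end{aligned}$$

where we used $2\pi_j/\bar L=\ell_j/8$ and $\pi_{j+1}\le8\pi_j$. □

Both signs of $t$ are needed here. If $C$ were restricted to $t>0$, then a single projection with $t(z)$ very negative would locate the minimizer. With both signs, (8) limits every call to a step of at most $\sigma/L$ on $H$.

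**Theorem 3.1.** *Let $A$ have full row rank, let $d<n$ and $s_d\ge\bar\kappa s_n$, and assume (5). Consider an algorithm that makes any number of gradient calls and at most $K$ proximal calls, where*

$$K+1\le\bar\kappa^2\mathcal I/128.$$

*Suppose that $d\ge2K+3$ if the algorithm is deterministic, and that $d\ge\Gamma^2\ln\Gamma$ with $\Gamma=\bar\kappa^2L\Delta/\omega(\varepsilon)^2$ otherwise. Then there is a semi-algebraic instance satisfying Assumptions 1 and 2 on which, with probability at least $0.99$, the output $\hat x$ satisfies*

$$\psi(\hat x)-\psi^*>\varepsilon\qquad\text{and}\qquad\operatorname{dist}(\hat x,X^*)\ge\frac{\bar\kappa}\kappa\cdot\frac{\varepsilon^{1-\theta}}{20\mu}.$$

*In this instance $f$ is a known convex quadratic and $g$ is the indicator of a compact set.*

**Proof.** We may assume that exactly $K$ calls are made. Take $T=K+1$, and consider the simulated run in which the $k$-th call is answered using $C_k$. Let $a_k$ be the $w$-part of the $k$-th center, and let $a_T=w(A\hat x)$. Then $a_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$. Let $\mathcal E$ be the event that $a_k$ satisfies (7) for every $k\le T$. On $\mathcal E$, Lemma 3.2 shows by induction that the true and simulated runs coincide.

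For a deterministic algorithm, choose each $u_k$ orthogonal to the earlier directions and to all $a_j$ with $j\le k$. This is possible because $d\ge2T+1$, and it ensures $\mathcal E$.

For a randomized algorithm, choose the orthonormal family uniformly at random. Given the seed and $u_1,\dots,u_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. A uniform unit vector $u\in\mathbb R^D$ satisfies $\mathbb P(|\langle a,u\rangle|>\alpha)\le2\exp(-D\alpha^2/(2\|a\|^2))$ [3]. The definitions give $\ell_T/W\ge128/\Gamma$, $T\le\Gamma/128$ and $\Gamma\ge2048$. Therefore

$$\mathbb P(\mathcal E^c)\le2T(T+1)\exp\big(-128(d-T)/\Gamma^2\big)\le\Gamma^{-62}<0.01.$$

Hence some fixed family has $\mathbb P(\mathcal E)\ge0.99$.

Now work on $\mathcal E$. If $\psi(\hat x)-\psi^*\le\varepsilon<h_T$, then $a_T$ lies on the last segment of the path. So $\|a_T\|<W$ and $\langle a_T,u_T\rangle=\ell_T$, which contradicts (7). Finally, (6) and (7) give

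$$\|A\|\operatorname{dist}(\hat x,X^*)\ge\|a_T-w_{T+1}\|\ge\min\Big\{\frac W2,\ \ell_{T+1}-\frac{\ell_T}8\Big\}\ge\frac45\ell_{T+1}\ge\frac{\bar s\,\varepsilon^{1-\theta}}{20\mu}.\qquad\square$$

The distance bound applies also to infeasible outputs, such as ADMM iterates. For $A=\operatorname{diag}(1,\dots,1,1/\kappa)$ we can take $\bar\kappa=\kappa$, so one small singular value causes the whole factor $\kappa^2$.

### 3.2 Gradient Calls

Following the dense weak hiding idea of [18], we spread each hidden direction over all components and keep it behind a smooth gate. We then use $g$ to confine each block of variables to a finite union of segments. This yields the KL inequality for every exponent.

For large $D$, fix a set $\mathcal U$ of at least $e^{D/5000}$ unit vectors in $\mathbb R^D$ whose pairwise inner products are at most $1/32$ in absolute value. Normalized random sign vectors provide such a set, by Hoeffding's inequality. Let $\mathcal S=\{\rho u:u\in\mathcal U,\ 0\le\rho\le1\}$.

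Fix $C^2$ piecewise polynomial functions $\chi,\zeta:\mathbb R\to[0,1]$ as follows. The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\zeta$ equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. The map $\Pi(z)=\zeta(\|z\|^2)z$ is the identity on $\mathcal S$ and has norm at most $2$. Its first two derivatives are bounded independently of $D$. Thus there is an absolute constant $C_0\ge2$ such that

$$(z,z')\mapsto\chi(\langle u,\Pi(z)\rangle)\,(1+\langle a,\Pi(z')\rangle)$$

has Hessian norm at most $C_0\sqrt N$ whenever $\|u\|=1$ and $\|a\|\le3\sqrt N$.

Put $\tau=128C_0\sqrt N/L$ and $C_1=4096C_0$, and suppose that

$$C_1\sqrt N\,\omega(s)^2\le Ls\qquad\text{for }s\in[\varepsilon,\Delta].\tag{9}$$

Use the levels (4) with $\varepsilon'=4\varepsilon/3$. Let $T$ be the last index with $h_T\ge0$, and then reset $h_T$ to $0$. Define

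$$\omega_j=\omega(\max\{h_{j-1},\varepsilon'\}),\qquad\alpha_j=(h_{j-1}-h_j)/2,\qquad\ell_j=\tau\omega_j/8.$$

Then $\tau\omega_j^2/2\le\alpha_j\le\tau\omega_j^2$ for $1\le j\le T$, and the $\ell_j$ are nonincreasing.

Assume $n\ge TD$. Split the first $TD$ coordinates $\langle b_i,x\rangle$ into $T$ blocks, and write the $j$-th block as $\ell_jz_j$ with $z_j\in\mathbb R^D$. The $z_j$ are linear functions of $Ax$. Draw independently $u_j$ uniform in $\mathcal U$ and standard Gaussian vectors $G_{ij}\in\mathbb R^D$, and set

$$a_{ij}=u_j+\sqrt{N/D}\,\Big(G_{ij}-\frac1N\sum_{i'}G_{i'j}\Big),\qquad c_0=1,\qquad c_j(x)=\langle u_j,\Pi(z_j)\rangle.$$

The instance is $x_0=0$ and

$$f_i(x)=-\sum_{j=1}^T\alpha_j\chi(c_{j-1}(x))\big(1+\langle a_{ij},\Pi(z_j)\rangle\big),\qquad g(Ax)=\begin{cases}\frac12\sum_j\alpha_j\|z_j\|,&\text{all }z_j\in\mathcal S,\\+\infty,&\text{otherwise.}\end{cases}\tag{10}$$

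It is semi-algebraic, and $g$ is not random.

**Lemma 3.3.** *If $\|a_{ij}\|\le3\sqrt N$ for all $i,j$, then Assumptions 1 and 2 hold. If $1\le j\le T$ and $c_l(x)\le1/2$ for all $l\ge j$, then $\psi(x)-\psi^*\ge\frac34h_j$.*

**Proof.** The $j$-th term of $f_i$ has Hessian norm at most $C_0\sqrt N\alpha_j/\ell_j^2\le L/2$. Terms of the same parity involve disjoint blocks, so $\nabla f_i$ is $L$-Lipschitz.

The average of $a_{ij}$ over $i$ is $u_j$. On its domain, therefore,

$$\psi=\sum_j\alpha_j\Big[\tfrac12\|z_j\|-\chi(c_{j-1})(1+c_j)\Big].$$

Each bracket lies in $[-3/2,1/2]$, and all equal $-3/2$ when $z_j=u_j$ for every $j$. If $c_l\le1/2$ for all $l\ge j$, the brackets after the $j$-th are nonnegative. This proves the second claim.

Let $x$ be a feasible point that is not a minimizer, and let $j$ be the first index with $z_j\ne u_j$. Then $c_{j-1}=1$ and $\psi(x)-\psi^*\le2\sum_{l\ge j}\alpha_l=h_{j-1}\le\Delta$. There are two cases.

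- If $z_j=\rho u_j$ with $0\le\rho<1$, increase $\rho$. The $j$-th bracket decreases at rate $1/2$, and the next one does not increase.
- If $z_j=\rho u$ with $u\ne u_j$ and $\rho>0$, decrease $\rho$. The $j$-th bracket decreases at rate at least $1/2-1/32$, and $\chi(c_j)$ stays zero.

In both cases, $\psi$ decreases at rate at least $\alpha_j/(4\ell_j)\ge\omega_j\ge\omega(\psi(x)-\psi^*)$ per unit length in $x$. Lemma 2.1(i) applies. □

The proof of the next lemma is given in the appendix.

**Lemma 3.4.** *Let $r=\lfloor N/10^4\rfloor$, and divide the gradient calls of an algorithm into consecutive windows of $r+1$ calls. If $D$ is large enough in terms of $N$ and $T$, then the following holds with probability at least $0.995$. For every $j\le T$, every point $x$ queried in window $j$ satisfies $c_l(x)\le1/2$ for all $l\ge j$.*

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Assume (9), and let $A$ have full row rank, with $n$ large enough in terms of $N,L,\mu,\theta,\Delta,\varepsilon$. Consider an algorithm that knows $g$ and makes at most $K$ gradient calls, where $K+1\le c\sqrt N\,\mathcal I$. Then there is a semi-algebraic instance satisfying Assumptions 1 and 2 on which $\psi(\hat x)-\psi^*>\varepsilon$ with probability at least $0.99$.*

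**Proof.** We have $\int_\varepsilon^{\varepsilon'}\omega^{-2}\le\varepsilon/(3\omega(\varepsilon)^2)\le2\int_{\varepsilon'}^{2\varepsilon}\omega^{-2}$, so $\int_{\varepsilon'}^\Delta\omega^{-2}\ge\mathcal I/(3L)$. Let $j_0=\lfloor\mathcal I/(6\tau L)\rfloor$. By Lemma 2.2, $h_{j_0}>\varepsilon'$. The next level in (4) is then positive, so $j_0<T$.

Condition (9) gives $\mathcal I/(\tau L)\ge32\ln2$, and hence $j_0\ge\mathcal I/(12\tau L)$. Thus $j_0(r+1)\ge c\sqrt N\,\mathcal I$ for an absolute constant $c$.

Regard the output as one more query. It falls in one of the first $j_0$ windows. On the event of Lemma 3.4, its gap is at least $\frac34h_{j_0}>\varepsilon$, by Lemma 3.3.

By Gaussian concentration, $\|a_{ij}\|\le3\sqrt N$ for all $i,j$ with probability at least $1-NTe^{-D/2}$. This exceeds $0.995$ for large $D$. Averaging gives an admissible instance with the required failure probability. □

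## 4 A Stochastic Splitting Method and Convergence Analysis

### 4.1 Frozen SARAH-ADMM

Given $x_k$, a gradient estimate $v_k$ and a multiplier $\lambda_k$, let $\beta=16L/\sigma$ and

$$\begin{aligned}Q_k(x,y)&=8L\|x-x_k\|^2+\tfrac\beta2\|Ax-y\|^2,\\\mathcal L_k(x,y)&=\langle v_k,x-x_k\rangle+g(y)-g(Ax_k)-\langle\lambda_k,Ax-y\rangle+Q_k(x,y).\end{aligned}$$

The constant $g(Ax_k)$ is only a normalization and does not affect the algorithm.

**Algorithm 1** (Frozen SARAH-ADMM). Choose $p\in(0,1]$ and an integer $1\le J\le\lceil\kappa^2\rceil$. Set $M=\lceil1/p\rceil$, $\gamma=16L(1+\kappa^2)$ and $v_0=\nabla f(x_0)$. For $k=0,1,\dots$:

1. Set $\lambda_k=(AA^*)^{-1}Av_k$ and $x^0=x_k$.
2. For $j=0,\dots,J$, compute
$$y^j\in\operatorname{prox}_{g/\beta}(Ax^j-\lambda_k/\beta),\qquad x^{j+1}=x^j-\gamma^{-1}\nabla_x\mathcal L_k(x^j,y^j).$$
3. Choose $j$ maximizing $\frac12Q_k(x^j,y^j)-\mathcal L_k(x^j,y^j)$, and call the maximum $S_k$. Set $x_{k+1}=x^j+A^\dagger(y^j-Ax^j)$.
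4. With probability $p$, set $v_{k+1}=\nabla f(x_{k+1})$. Otherwise, draw $M$ independent uniform indices $i$ and set
$$v_{k+1}=v_k+\frac1M\sum_i\big(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\big).$$

Three remarks are in order. First, step 2 consists of the primal steps of SARAH-ADMM in linearized form, and step 4 is the estimator of [9, 13]. Reusing one gradient over many inner steps is the idea of gradient sliding [11]. Second, an inner step needs only a proximal call and products with $A$ and $A^*$. Linear systems are solved twice per outer iteration. Third, $y^j$ minimizes $\mathcal L_k(x^j,\cdot)$, and it exists because $g(y)\ge\psi^*-f(A^\dagger y)$ and $\beta>L/\sigma$. Ties are broken by a fixed rule.

### 4.2 Convergence Analysis of Frozen SARAH-ADMM

Assumption 1 is in force. Let $\mathbb E_k$ be the expectation given the history up to $(x_k,v_k)$, and denote

$$\nu=\frac{\lceil\kappa^2\rceil}J,\qquad E_k=\frac{\|v_k-\nabla f(x_k)\|^2}L,\qquad R_k=S_k+E_k,\qquad\Psi_k=\psi(x_k)-\psi^*+\frac{E_k}p.$$

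**Lemma 4.1.** *We have $S_k\ge0$ and*

$$\psi(x_{k+1})\le\psi(x_k)-S_k+\tfrac12E_k,\qquad\|x_{k+1}-x_k\|^2\le S_k/(2L).\tag{11}$$

*Moreover, step 2 yields a point $\hat z_k$ and a vector $\xi_k\in\partial g(A\hat z_k)$ with*

$$\psi(\hat z_k)\ge\psi(x_k)-3S_k-\tfrac12E_k,\qquad\|\nabla f(\hat z_k)+A^*\xi_k\|^2\le290\,\nu LR_k.\tag{12}$$

**Proof.** Write $\mathcal L^j$, $Q^j$ and $G^j$ for the values of $\mathcal L_k$, $Q_k$ and $\nabla_x\mathcal L_k$ at $(x^j,y^j)$. Since $\nabla_x\mathcal L_k$ is $\gamma$-Lipschitz in $x$,

$$\mathcal L^0\le\mathcal L_k(x_k,Ax_k)=0,\qquad\mathcal L^{j+1}\le\mathcal L^j-\|G^j\|^2/(2\gamma).$$

Hence $0\le-\mathcal L^j\le S_k$ and $Q^j\le2S_k$ for all $j$. It also follows that

$$\min_{j<J}\|G^j\|^2\le2\gamma S_k/J\le64\nu LS_k.\tag{13}$$

Let $z^j=x^j+A^\dagger(y^j-Ax^j)$. Then $Az^j=y^j$ and $\|z^j-x_k\|^2\le Q^j/(4L)$. The choice of $\lambda_k$ gives $\langle v_k,z^j-x^j\rangle=\langle\lambda_k,y^j-Ax^j\rangle$, so

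$$\mathcal L^j-Q^j=\langle v_k,z^j-x_k\rangle+g(Az^j)-g(Ax_k).$$

By the smoothness of $f$ and Young's inequality,

$$\big|\psi(z^j)-\psi(x_k)-(\mathcal L^j-Q^j)\big|\le\tfrac12E_k+L\|z^j-x_k\|^2\le\tfrac12E_k+\tfrac12Q^j.$$

This proves (11), and the first part of (12) for every $z^j$.

Let $j$ attain the minimum in (13), and put $\hat z_k=z^j$ and $\xi_k=\beta(Ax^j-y^j)-\lambda_k$. The optimality of $y^j$ gives $\xi_k\in\partial g(y^j)$. Since $G^j=v_k+16L(x^j-x_k)+A^*\xi_k$,

$$\begin{aligned}\|\nabla f(\hat z_k)+A^*\xi_k\|&\le\|G^j\|+16L\|x^j-x_k\|+L\|z^j-x_k\|+\sqrt{LE_k}\\&\le(8\sqrt\nu+8+1)\sqrt{LS_k}+\sqrt{LE_k}.\end{aligned}$$

As $\nu\ge1$, the Cauchy–Schwarz inequality completes the proof. □

**Lemma 4.2.** *We have $\mathbb E_k\Psi_{k+1}\le\Psi_k-R_k/2$. If Assumption 2 holds and $\Psi_k>0$, then*

$$\frac{R_k}2\ge\phi(\Psi_k),\qquad\text{where}\quad\phi(s)=\min\Big\{\frac{ps}{12},\ \frac{\omega(s)^2}{2320\,\nu L}\Big\}.$$

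**Proof.** When no full gradient is computed, the error of the estimator changes by an average of $M$ independent centered vectors. Each has second moment at most $L^2\|x_{k+1}-x_k\|^2$. By (11),

$$\mathbb E_kE_{k+1}\le(1-p)E_k+\frac LM\|x_{k+1}-x_k\|^2\le(1-p)E_k+\frac p2S_k.$$

Dividing by $p$ and adding the first part of (11) gives the first claim.

The second claim is clear if $R_k\ge p\Psi_k/6$. Otherwise, (12) gives $\psi(\hat z_k)-\psi^*\ge\Psi_k-3R_k/p>\Psi_k/2$. Then (2), (12) and Assumption 2 yield $290\nu LR_k\ge\omega(\Psi_k/2)^2\ge\omega(\Psi_k)^2/4$. □

**Theorem 4.1.** *Under Assumptions 1 and 2, there is $K=O(\nu\mathcal I+\Lambda/p)$, depending only on the parameters, such that with probability at least $3/4$,*

$$\psi(x_k)-\psi^*\le\varepsilon\quad\text{and}\quad\operatorname{dist}(x_k,X^*)\le\frac{\varepsilon^{1-\theta}}{(1-\theta)\mu}\qquad\text{for all }k\ge K.$$

*For suitable $p$ and $J$, the first $K$ iterations use $O(\kappa^2\mathcal I+\Lambda)$ proximal calls and, in expectation, $O(\sqrt N\,\mathcal I+N\Lambda)$ gradient calls.*

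**Proof.** We use a variable drift argument [10]. Let $k^*$ be the first $k$ with $\Psi_k\le\varepsilon/8$, and set

$$\Phi(s)=\int_0^s\frac{dt}{\phi(\max\{t,\varepsilon/8\})}.$$

This function is increasing and concave. Hence Lemma 4.2 gives $\mathbb E_k\Phi(\Psi_{k+1})\le\Phi(\Psi_k)-1$ for $k<k^*$, and optional stopping gives $\mathbb Ek^*\le\Phi(\Delta)$. Since $\phi(s/8)\ge\phi(s)/64$ and $L\varepsilon/\omega(\varepsilon)^2\le4\mathcal I$,

$$\Phi(\Delta)\le64\,(12\Lambda/p+11600\,\nu\mathcal I).$$

Take $K=\lceil8\Phi(\Delta)\rceil$, so that $\mathbb P(k^*>K)\le1/8$. The sequence $\Psi_k$ is a nonnegative supermartingale, so it exceeds $\varepsilon$ after time $k^*$ with probability at most $1/8$. Together with Lemma 2.1(ii), this proves the first claim.

The number of proximal calls is $(J+1)K$. If $p\ge N^{-1/2}$, the expected number of gradient calls is at most $N+K(pN+2M)\le N+5pNK$. We distinguish two cases.

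- If $\mathcal I\ge\Lambda$, take $J=\lceil\kappa^2\rceil$ and $p=\max\{N^{-1/2},\Lambda/\mathcal I\}$. Then $K=O(\mathcal I)$.
- If $\mathcal I<\Lambda$, take $J=\lceil\kappa^2\mathcal I/\Lambda\rceil$ and $p=1$. Then $K=O(\Lambda)$.

Both choices give the stated counts. □

Stopping the run when the gradient count exceeds twelve times its mean leaves a success probability of at least $2/3$. Below, *complexity* means the smallest budget that gives success probability $2/3$ on every instance.

**Corollary 4.1.** *Consider the instances satisfying Assumptions 1 and 2 for a fixed matrix $A$. Suppose that $s_d\ge\|A\|/2$ for some $d<n$ that is large enough in terms of $N,L,\mu,\theta,\Delta,\varepsilon,\kappa$.*

*(i) If (5) holds with $\bar\kappa=\kappa/2$, then the proximal complexity of reaching gap $\varepsilon$ is $\Theta(\kappa^2\mathcal I)$.*

*(ii) If (9) holds, then (i) applies, the gradient complexity is $\Theta(\sqrt N\,\mathcal I)$, and Algorithm 1 attains both in one run.*

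**Proof.** Integrating (5) gives $\Lambda=O(\kappa^2\mathcal I)$, and integrating (9) gives $N\Lambda=O(\sqrt N\,\mathcal I)$. Since $C_1\ge8192$, condition (9) implies (5). Now combine Theorems 3.1, 3.2 and 4.1. □

SARAH-ADMM evaluates gradients at every proximal step. By Theorem 3.1, it therefore needs $\Omega(\kappa^2\mathcal I)$ gradient calls to reach gap $\varepsilon$ in the worst case, however it is tuned. In the setting of (ii), it is suboptimal when $\kappa^2\gg\sqrt N$.

We next express the result as rates.

**Corollary 4.2** (optimal rates). *Let $4096\,\omega(\Delta)^2\le\kappa^2L\Delta$. Take the worst case over all dimensions, all matrices with condition number $\kappa$, and all instances satisfying Assumptions 1 and 2. Let $e_K$ be the smallest distance to $X^*$ that can be guaranteed with probability $2/3$ using $K$ proximal calls.*

*(i) If $\theta\in[0,1/2)$, then reaching gap $\Delta/2$ takes $\Theta(\kappa^2L\Delta^{1-2\theta}/\mu^2)$ proximal calls.*

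*(ii) If $\theta=1/2$, then $e_K=\mu^{-1}\sqrt\Delta\,\exp\big(-\Theta(\mu^2K/(\kappa^2L))\big)$ for large $K$.*

*(iii) If $\theta\in(1/2,1)$, then $e_K=\Theta\big(\mu^{-1}(\kappa^2L/(\mu^2K))^{\frac{1-\theta}{2\theta-1}}\big)$ for large $K$, with constants depending on $\theta$.*

**Proof.** For the lower bounds, use $A=\operatorname{diag}(1,\dots,1,1/\kappa)$ and $\bar\kappa=\kappa$. Condition (5) holds on $[\Delta/2,\Delta]$, and on $(0,\Delta]$ if $\theta\ge1/2$. For (i), take $\varepsilon=\Delta/2$ in Theorems 3.1 and 4.1. For (ii) and (iii), choose $\varepsilon$ in each theorem so that $\kappa^2\mathcal I$ is the appropriate constant multiple of $K$, and evaluate (3). □

Finally, we drop the KL inequality. Call $(x,y,\lambda)$ an *$(\eta,\delta)$-stationary point* if

$$\|\nabla f(x)-A^*\lambda\|\le\eta,\qquad\operatorname{dist}(-\lambda,\partial g(y))\le\eta/\|A\|,\qquad\|Ax-y\|\le\delta.$$

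**Corollary 4.3.** *Let $0<\eta\le10^{-3}\sqrt{L\Delta}$ and $\delta\ge0$. Under Assumption 1 alone, Algorithm 1 yields an $(\eta,0)$-stationary point with probability at least $3/4$. It uses $O(\kappa^2L\Delta/\eta^2)$ proximal calls and, in expectation, $O(N+\sqrt NL\Delta/\eta^2)$ gradient calls.*

*Conversely, suppose that $s_d\ge\|A\|/2$ for some $d<n$ that is large enough in terms of $\kappa^2L\Delta/\eta^2$. Then the proximal complexity of finding an $(\eta,\delta)$-stationary point is $\Omega(\kappa^2L\Delta/\eta^2)$.*

**Proof.** Take $J=\lceil\kappa^2\rceil$, $p=N^{-1/2}$ and $K=\lceil2320L\Delta/\eta^2\rceil$. Output $(\hat z_k,A\hat z_k,-\xi_k)$ for a uniform $k<K$. Lemma 4.2 gives $\sum_k\mathbb ER_k\le2\Delta$. By (12), the expected squared residual is at most $580L\Delta/K\le\eta^2/4$, and Markov's inequality gives the upper bound.

For the lower bound, use the instance of Subsect. 3.1 with $\theta=0$, $\mu=5\eta$, $\varepsilon=\Delta/2$ and $\bar\kappa=\kappa/2$. Increase $B$ so that $B\ge2L\delta^2/\sigma$. Let $(x,y,\lambda)$ be $(\eta,\delta)$-stationary. Then $y\in C$, and some $\xi\in\partial g(y)$ satisfies $\|\nabla f(x)+A^*\xi\|\le2\eta$.

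Put $\tilde x=x+A^\dagger(y-Ax)$. We have $|\langle b_n,\tilde x\rangle|\ge2\delta/\sqrt\sigma\ge2\|\tilde x-x\|$, so $\nabla f(x)=\alpha\nabla f(\tilde x)$ with $\alpha\ge1/2$. Since $\partial g(y)$ is a cone, (2) gives $\operatorname{dist}(0,\partial\psi(\tilde x))\le4\eta<\mu$. Thus $\tilde x$ is a minimizer. It can be computed from the output without further calls, so Theorem 3.1 applies. □

## 5 Conclusions

We have determined the worst-case proximal and gradient complexities of problem (1) for matrices of full row rank. The results hold in high dimension, under a global KL inequality whose constant is not too large. In this setting, no algorithm improves the classical KL rates, and the proximal cost grows as $\kappa^2$. The gradient cost can be improved, since freezing the multiplier removes its dependence on $\kappa$.

The regularizer in Theorem 3.1 is not separable, and the dimension grows with the number of calls. Whether the factor $\kappa^2$ persists for separable penalties such as $\ell_{1/2}$, or in fixed dimension, is not settled here.

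## Appendix

**Proof of Lemma 3.4**

For any $z$, fewer than $32$ vectors $u\in\mathcal U$ satisfy $\langle u,\Pi(z)\rangle>1/2$. Indeed, summing over $k\ge1$ such vectors gives $k/2<2\sqrt{k+k^2/32}$, that is, $k<32$.

Call $u_j$ and $(a_{ij})_{i\le N}$ the data of stage $j$, and call the $a_{ij}$ its rows. Consider the simulated run in which calls in window $j$ are answered using only the first $j$ terms of (10). Such an answer depends only on the earlier stages and on one row of stage $j$. If $c_l(x)\le1/2$ for all $l\ge j$, then the omitted terms and their gradients vanish at $x$. So it suffices to prove the lemma for the simulated run.

Fix a window $j$, and condition on the seed and on the earlier stages. For $l>j$, the vector $u_l$ is independent of the $r+1$ queries in the window. Hence the probability that one of them has $c_l>1/2$ is at most

$$P_0:=32(r+1)/|\mathcal U|.$$

The same bound holds for $l=j$ if $r=0$.

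Now let $l=j$ and $r\ge1$. The queries are functions of at most $r$ distinct rows of stage $j$, chosen adaptively. Reveal further rows, if needed, to have exactly $r$. Given $u_j$, the rows are exchangeable. By induction, the revealed rows, in order of appearance, have the law of $(a_{1j},\dots,a_{rj})$. This law is Gaussian, with mean $(u_j,\dots,u_j)$ and covariance

$$\frac ND\Big(\mathrm{Id}_r-\frac1N\mathbf 1\mathbf 1^*\Big)\otimes\mathrm{Id}_D.$$

Compare it with the centered Gaussian law of the same covariance, independent of $u_j$. Under that law, the probability that some query has $c_j>1/2$ is at most $P_0$, and the likelihood ratio has second moment $\exp(Dr/(N-r))\le e^{D/9999}$. By the Cauchy–Schwarz inequality, the true probability is at most

$$\big(P_0\,e^{D/9999}\big)^{1/2}\le\big(32(r+1)\,e^{D/9999-D/5000}\big)^{1/2}.$$

This tends to zero as $D\to\infty$, uniformly over algorithms. A union bound over the at most $T^2$ pairs $(j,l)$ completes the proof. □
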